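# Statistical Mechanics of MAP Estimation with Arbitrary Utility Functions: A Rigorous Decoupling Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-system optimal cost of maximum-a-posteriori (MAP) estimation from noisy, rotationally invariant linear measurements. The source vector and the utility function are arbitrary, and the support is any set of bounded energy per entry. No convexity, separability, continuity or replica symmetry is assumed. Uniformly over all such problems, the cost is given by a variational formula that involves only the R-transform of the system matrix and the same estimation problem in a hierarchical Gaussian field. This replaces the general replica ansatz of Bereyhi, Müller and Schulz-Baldes by a theorem, and extends it beyond i.i.d. sources and separable utilities. As an application, the cost and, generically, the distortion converge for sources with memory under any bounded finite-range utility.

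## I. Introduction

Let a source $x\in\mathbb R^n$ be observed as $y=Ax+z$, where $A$ is a random $k\times n$ matrix and $z\sim\mathcal N(0,\lambda_0I)$. The MAP estimator with utility $u$, support $\mathcal X$ and parameter $\lambda>0$ returns a minimizer $\hat x$ in
$$
\mathsf E_n=\frac1n\inf_{v\in\mathcal X}\Big[\frac1{2\lambda}\|y-Av\|^2+u(v)\Big].\tag{1}
$$
We study $\mathsf E_n$ and the distortion of $\hat x$ as $k$ and $n$ grow proportionally.

### A. Corresponding Spin Glass

The quantity (1) is the ground state energy of a spin glass. Bereyhi, Müller and Schulz-Baldes [1] derived a general replica ansatz for it, with any number of steps of replica symmetry breaking (RSB). They take $A$ rotationally invariant, $x$ i.i.d. and $u(v)=\sum_iu(v_i)$. Their result is conditional on self-averaging, replica continuity and an exchange of limits.

For orthogonally invariant Ising models, the free energy was first established at high temperature [9], [10]. It was recently obtained at all temperatures, with external fields, in [11]. That proof uses a cavity argument on the spins, and hence the product structure of the cube. For Gaussian disorder, non-convex multi-species and vector models are treated in [12]–[14].

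### B. Decoupling Principle

A decoupling principle replaces the matrix $A$ by additive Gaussian noise. Replica derivations appear in [1]–[3], and for Markov sources in [4]. Proofs are available for convex problems with Gaussian matrices [5], and for convex separable utilities with rotationally invariant matrices [6]. State evolution describes vector approximate message passing with non-separable denoisers [7], and has been used to study non-convex M-estimators [8]. To our knowledge, no exact formula is known for the global minimum (1) with a general rotationally invariant matrix and a utility that is neither convex nor separable.

### C. Contribution and Outline

We prove such a formula for every utility. Examples include penalties on the number of jumps, rank constraints, overlapping group sparsity and arbitrary codebooks. The Ising ground state problem of [11] is the case of a cube with a linear utility.

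Since the coordinates have no structure, the proof removes *eigenvectors* of $A^{\mathsf T}A$, in small blocks. Before each removal, it cuts the configuration space into pieces whose Gaussian free energy is smooth. A convex parametrization of the RSB order parameter shows that this repeated cutting loses nothing.

Several tools are borrowed.

- Gaussian disorder is log-concave given a sampled configuration. This is used in [12], [13], which credit the preprint *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*. Those works combine it with a transitive symmetry. Here there is no symmetry, and the argument applies only to the auxiliary field, not to the Haar matrix.
- The control representation is from [15], and its martingale form is from [16].
- Haar rotation identities for overlaps are used in [11]. The algebra of Parisi matrices is classical [19].
- The reflection step in Appendix D is related to the convex selection principle of [20].

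Sections II and III set up the problem and the decoupled system. Section IV states the main results, and Section V treats sources with memory. The longer proofs are in the appendices.

### D. Notations

Integrals without limits are over $[0,1]$. The letters $c,C$ denote positive constants independent of $n$ and of the estimation problem. "With high probability" means with probability tending to one.

## II. Problem Formulation

We assume the following.

(a) $k/n\to\varrho<\infty$, and $z$ is independent of $A$.

(b) $J=A^{\mathsf T}A/\lambda$ has Haar distributed eigenvectors, independent of its eigenvalues. In probability, its spectral distribution converges to a compactly supported law $\nu$, and the largest distance from an eigenvalue to $\operatorname{supp}\nu$ tends to zero.

(c) The triple $(x,\mathcal X,u)$ is deterministic, $\mathcal X\neq\emptyset$, the function $u:\mathcal X\to\mathbb R$ is bounded below, and $\|v-x\|^2\le\bar Qn$ on $\mathcal X$ for a fixed $\bar Q$.

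A random source independent of $(A,z)$ is covered by conditioning. An unbounded support is covered whenever the minimizer lies in such a ball with high probability.

Let $d_{\min}=\min\operatorname{supp}\nu$. For $D>0$ put
$$
\omega(D)=\inf\Big\{\omega>-d_{\min}:\int_{\mathbb R}\frac{\nu(\mathrm ds)}{\omega+s}\le D\Big\},\qquad \Lambda(D)=\frac1D-\omega(D),
$$
and let $\Lambda(0)$ be the mean of $\nu$. Thus $\Lambda(D)$ is the R-transform of $\nu$ at $-D$, extended past the spectral edge. The noise enters through
$$
\mathsf c(t)=\frac12\sup_{\omega>-d_{\min}}\Big[\frac{\lambda_0}\lambda\Big(\varrho-\int_{\mathbb R}\frac{s\,\nu(\mathrm ds)}{\omega+s}\Big)-\omega t^2\Big].
$$

## III. Statistical Mechanical Approach

**Definition 1 (Order parameters).** Fix $\beta\ge1$. Let $m:[0,1]\to[0,\beta]$ be nondecreasing and $b:[0,1]\to[0,\beta^2]$ measurable. Set
$$
\Delta(r)=\int_r^1m,\qquad w=\frac1{\beta^{-1}+\Delta},\qquad\theta=\sqrt b\,w,
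$$
$$
\ell(b,Q)=\min_{0\le\chi\le\beta}\Big[\frac b{\beta^{-1}+\chi}-\Lambda(Q\chi)\Big],\qquad
U(Q)=\frac Q2\int\big[\ell(b(r),Q)-bw-\theta^2(rm+\Delta)\big]\mathrm dr .
$$
We use $w$, which determines $m$, as the variable.

**Definition 2 (Decoupled system).** Let $e$ be a uniform unit vector in $\mathbb R^n$, and put
$$
\sigma(v)=(I-ee^{\mathsf T})(v-x),\qquad\tilde u(v)=u(v)+n\,\mathsf c\big(e\cdot(v-x)/\sqrt n\big).
$$
Let $B$ be a standard Brownian motion in $\mathbb R^n$ with filtration $(\mathcal F_r)$. For fixed $e$ and $\mathcal S\subset\mathcal X$, define
$$
\mathcal P(\mathcal S;b,w)=\frac1n\sup_v\mathbb E\Big[\sigma\cdot\!\int\theta\,\mathrm dB-\tilde u(v)+nU\Big(\frac{\|\sigma\|^2}n\Big)+\frac12\int m\theta^2\big\|\mathbb E[\sigma|\mathcal F_r]\big\|^2\mathrm dr\Big].\tag{2}
$$
Here $\sigma=\sigma(v)$, and $v$ ranges over the $\mathcal S$-valued simple functions of $B$.

Equivalently, $n\mathcal P=\Phi(0,0)$ for the Parisi equation
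$$
\partial_r\Phi+\tfrac12\theta^2\big(\operatorname{tr}\nabla^2\Phi+m\|\nabla\Phi\|^2\big)=0,\qquad
\Phi(1,h)=\sup_{v\in\mathcal S}\big[h\cdot\sigma-\tilde u+nU\big].
$$
The terminal condition is a denoising problem in which $A$ does not appear.

**Definition 3 (Decoupled cost).** Fix integers $L_n$ with $n\le L_n\le\exp(n^{1/4})$ for large $n$. Set
$$
\mathsf E_{n,\beta}=-\mathbb E_e\ \inf_{\{\mathcal S_j\}}\ \max_j\ \sup_b\ \inf_w\ \mathcal P(\mathcal S_j;b,w),\tag{3}
$$
where the first infimum is over partitions of $\mathcal X$ into at most $L_n$ sets.

The partition separates competing phases. In Section V it can be chosen explicitly.

## IV. Main Results

### A. General Formula

**Proposition 1.** *Assume (a) and (b). For every $\eta>0$ there is $\beta_0$, depending only on $\eta,\bar Q,\nu,\varrho$ and $\lambda_0/\lambda$, such that for all $\beta\ge\beta_0$,*
$$
\lim_{n\to\infty}\ \sup_{(x,\mathcal X,u)}\ \mathbb P\big(|\mathsf E_n-\mathsf E_{n,\beta}|>\eta\big)=0 .
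$$
*The supremum is over all triples satisfying (c).*

**Proof.** See Appendices A–D. Appendix A reduces the claim to a finite, noise-free spin glass with finitely many distinct eigenvalues. Appendix B cuts any such system into regular pieces, on which overlaps concentrate. Appendix C shows that saddle points on a regular piece nearly solve the replica fixed point equations. Appendix D deduces that the variational value is nearly conserved as eigenvectors are removed. ∎

**Remark.** The fixed point equations of Appendix C are $\mathbb E\|\mathbb E[\sigma|\mathcal F_r]\|^2=nQr$ and $\theta^2=-Q\Lambda'(Q\Delta)$. Suppose $m=\mu_\kappa$ on an interval over which $Q\Delta$ falls from $\tilde\chi_\kappa$ to $\tilde\chi_{\kappa-1}$. The field accumulated there has variance $[\Lambda(\tilde\chi_{\kappa-1})-\Lambda(\tilde\chi_\kappa)]/\mu_\kappa$. This is $\lambda^{\mathsf s}_\kappa/(\lambda^{\mathsf s})^2$ in the RSB decoupled system of [1]. The rule for choosing among fixed points is supplied by (3).

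### B. Asymptotic Distortion

Let $\mathsf d(v;x)$ be any function with $|\mathsf d|\le n$. Write $\mathsf E_n(\tau)$ and $\mathsf E_{n,\beta}(\tau)$ for the costs with utility $u+\tau\mathsf d$. Let $\hat x_\tau$ minimize the corresponding objective to within $o(n)$.

**Proposition 2.** *Consider a sequence of problems satisfying (a)–(c).*

1. *Let $\mathcal S_n\subset\mathcal X$. If replacing $\mathcal X$ by $\mathcal S_n$ raises (3) by an amount whose $\liminf_\beta\liminf_n$ is positive, then $\mathbb P(\hat x_0\in\mathcal S_n)\to0$.*
2. *Every subsequence has a further subsequence and a concave function $g$ such that, for all $\tau$,*
$$\lim_\beta\limsup_n|\mathsf E_{n,\beta}(\tau)-\mathsf E_{n,\beta}(0)-g(\tau)|=0.$$
*Along it, $\mathsf d(\hat x_\tau;x)/n\to g'(\tau)$ in probability wherever $g$ is differentiable.*

**Proof.** For the first claim, apply Proposition 1 to both supports.

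For the second, $\mathsf E_n(\tau)-\mathsf E_n(0)$ is concave and 1-Lipschitz in $\tau$. By Proposition 1 it concentrates around its mean. Take for $g$ a subsequential limit of the means. Then use
$$\mathsf E_n(\tau')\le\mathsf E_n(\tau)+(\tau'-\tau)\,\mathsf d(\hat x_\tau;x)/n+o(1)$$
with $\tau'$ on each side of $\tau$. ∎

## V. Compressive Sensing of Sources with Memory

Let $x$ consist of the first $n$ symbols of a stationary mixing process on a finite alphabet, independent of $(A,z)$. Let $\mathcal X=\mathbb X^n$ with $\mathbb X\subset\mathbb R$ bounded. Let $u$ and $\mathsf d$ be sums of the translates of arbitrary bounded functions of finitely many consecutive pairs $(v_i,x_i)$.

**Proposition 3.** *Under (a) and (b), $\mathsf E_n(\tau)$ converges in probability to a constant for every $\tau$. For all but countably many $\tau$, so does $\mathsf d(\hat x_\tau;x)/n$.*

**Proof.** See Appendix E, which also shows that the partition in (3) can be taken to be the partition into block types. ∎

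**Example.** The proposition covers an irreducible aperiodic Markov source, recovered over a bounded interval with the jump penalty $u(v)=\sum_i\mathbf 1\{v_i\ne v_{i+1}\}$. The matrix may be Gaussian or a random projector, at any compression rate and noise level.

## VI. Conclusion

MAP estimation with a rotationally invariant matrix decouples into a Gaussian problem whatever the source and the utility, and no replica assumption is needed. The result requires bounded energy and no spectral outliers, and it gives no rate of convergence. At a first-order transition, where $g$ has a kink, we do not claim that the distortion converges.

## Appendix A: Reduction to a Finite Spin Glass

### A. The finite statement

A *system* is a finite set $S$ whose elements carry a log-weight $\varphi\in\mathbb R$ and a vector $\sigma$ with $Q=\|\sigma\|^2/n\le\bar Q$. Put $M(S)=n^{-1}\log\sum_Se^\varphi$.

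Fix atoms $0=d_0<d_1<\dots<d_{\max}$. For weights $\alpha=(\alpha_j)$ with $\alpha_0>0$ and $N=\sum_j\alpha_j$, define
$$
\sum_j\frac{\alpha_j}{\omega(D)+d_j}=D,\qquad\Lambda_\alpha(D)=\frac ND-\omega(D),\qquad\omega(D)>0.
$$
Equivalently, $\sum_j\alpha_j(d_j-\Lambda)/(N+D(d_j-\Lambda))=0$. Hence $\Lambda_\alpha$ is smooth up to $D=0$, where it equals the mean eigenvalue. It is nonnegative and nonincreasing. For $\bar\alpha,\alpha_*>0$, let
$$\mathcal A=\{\alpha\ge0:\ N\le1,\ \alpha_0\ge\bar\alpha,\ N-\alpha_0\ge\alpha_*\}.$$

Fix $\varepsilon,\bar b>0$. For systems, we use Definition 1 with $\Lambda_\alpha$ in place of $\Lambda$, with $\varepsilon$ in place of $\beta^{-1}$, and with ranges $m,\chi\in[0,1]$ and $b\in[0,\bar b]$. Let $\mathcal W$ be the resulting set of functions $w$. The version of (2) at temperature one is
$$
\mathcal G(S;b,w)=\frac1n\sup_\pi\mathbb E\Big[\pi\Big(\varphi+nU(Q)+\sigma\cdot\!\int\theta\,\mathrm dB\Big)+\operatorname{Ent}\pi+\frac12\int m\theta^2\|\mathbb E[\pi(\sigma)|\mathcal F_r]\|^2\mathrm dr\Big].\tag{4}
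$$
Here $\pi$ is a probability vector on $S$ depending on $B$, and $\pi(\cdot)$ is the average under it.

Formula (4) is the value at $(0,0)$, divided by $n$, of the Parisi equation with terminal condition $\log\sum_Se^{\varphi+nU+h\cdot\sigma}$. To see this, insert the Gibbs variational principle into the control representation ([15]; [12, Remark 2.6] in dimension $n$) and optimize over the drift.

Let $V(S)=\sup_b\inf_w\mathcal G$. Let $V^L(S)$ be the minimum of $\max_jV(S_j)$ over partitions into at most $L$ pieces. Both increase with $S$. Taking $b\equiv0$ for the lower bound and $m\equiv1$ for the upper bound gives
$$
M(S)-\tfrac12\Lambda_\alpha(0)\max_SQ-n^{-1}\log L\le V^L(S)\le V(S)\le M(S).\tag{5}
$$

We need one condition on the parameters.

**(C)** For $\alpha\in\mathcal A$ and $0<Q\le\bar Q$, the function $b^\circ(\chi)=-Q(\varepsilon+\chi)^2\Lambda_\alpha'(Q\chi)$ has positive derivative and is at most $\bar b$ on $[0,1]$.

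**Lemma 1.** *Assume (C). Let $J$ be orthogonally invariant on a space of dimension $n-1$, with eigenvalues $d_j$ of multiplicities $\alpha_jn\ge\bar\alpha n$. For every $\eta>0$, with high probability uniformly in the system $S$,*
$$
\Big|\frac1n\log\sum_Se^{\varphi-\sigma^{\mathsf T}J\sigma/2}-V^{L_n}(S)\Big|\le\frac{\bar Qd_{\max}\alpha_*}{\bar\alpha}+\eta .
$$

Appendices B–D prove this lemma.

### B. Proof of Proposition 1 from Lemma 1

*Step 1: rounding the spectrum.* With $s=v-x$ and $\xi=A^{\mathsf T}z/\lambda$, the data term is $\frac12s^{\mathsf T}Js-\xi\cdot s+\|z\|^2/2\lambda$. The coordinates of $\xi$ in the eigenbasis are independent of the eigenvectors. Condition on them and on the eigenvalues.

Given $\tau>0$, move each eigenvalue by $O(\tau)$ to one of finitely many atoms $d_0=d_{\min}<d_1<\cdots$ of positive limiting mass, keeping $\xi$ fixed. This is possible by (b). It changes $\mathsf E_n$ by $O(\tau)$. It also changes $\omega$ and $\Lambda$ uniformly by $O(\tau)$, and hence changes (3) by $O(\tau)$ for every $\beta$. We keep the original function $\mathsf c$.

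*Step 2: absorbing the noise.* Choose a unit vector $e_j$ in each eigenspace so that $\xi=\sqrt n\sum_j\xi_je_j$. Put $\mu_j(v)=e_j\cdot s/\sqrt n$, and let $s^\perp$ be the part of $s$ orthogonal to all $e_j$. Up to $o(1)$, the normalized objective is $q(\mu(v))+H(v)$, where
$$
q(\mu)=\sum_j\big(\tfrac12d_j\mu_j^2-\xi_j\mu_j\big)+\frac{\varrho\lambda_0}{2\lambda},\qquad H(v)=\frac1n\Big[\tfrac12s^{\perp\mathsf T}Js^\perp+u(v)\Big].
$$
Set $\Xi(\mu)=\inf_v[H(v)+C\|\mu(v)-\mu\|]$. For any $C$-Lipschitz function $q$, the optimal value equals the minimum of $q+\Xi$ over $\|\mu\|^2\le\bar Q$.

The function $\Xi$ is Lipschitz in $\mu$ and in the eigenvector matrix. It therefore concentrates uniformly around its mean [21]. That mean is radial, because rotating the $e_j$ within their span preserves the Haar law. So, up to $o(1)$, the optimal value depends on $q$ only through its minima over spheres.

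By Lagrange duality, the minimum of our $q$ over $\|\mu\|=t$ is
$$\frac12\sup_{\omega>-d_0}\Big[\frac{\varrho\lambda_0}\lambda-\sum_j\frac{\xi_j^2}{\omega+d_j}-\omega t^2\Big]=\mathsf c(t)+O(\tau)+o(1).$$
In particular, $\mathsf c$ is Lipschitz on bounded sets. The function $\mathsf c(\mu_0)+\frac12\sum_{j\ge1}d_j\mu_j^2$ has minimum exactly $\mathsf c(t)$ on that sphere, since $\mathsf c(t)\le\mathsf c(t')+\frac12d_0(t^2-t'^2)$ for $|t'|\le t$.

Use this function in place of $q$. The objective becomes $\tilde u+\frac12\sigma^{\mathsf T}J\sigma$ with $e=e_0$. Given $e$, the matrix $J$ is orthogonally invariant on $e^\perp$. Finally, subtract $d_0$ from the spectrum and add $\frac12d_0\|\sigma\|^2$ to $\tilde u$. This changes neither the objective nor (2).

*Step 3: discretizing.* Cut the ball of vectors $\sigma$ into $(C\beta^4)^n$ cells of diameter $\beta^{-4}\sqrt n$. In each occupied cell, keep one point whose $\tilde u$ is within 1 of the infimum over the cell. We have $\theta\le\beta^2$ and $\int m\theta^2\le\beta^3$, and $U$ is $C\beta^3$-Lipschitz in $Q$. Thus both costs change by $O(1/\beta)$.

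Give the retained points log-weights $-\beta\tilde u$, and use the matrix $\beta J$. Substituting $(m/\beta,\beta\theta,b)$ for $(m,\theta,b)$ gives $\mathcal G=\beta\mathcal P+O(1+\log\beta)$, with $\varepsilon=\beta^{-2}$ and $\bar b=\beta^2$. The normalized log partition function is $-\beta$ times the optimal cost, with the same error.

*Step 4: checking (C).* Work with the unscaled atoms. Put $\vartheta=-\Lambda_\alpha'$ and $s_i=\sum_j\alpha_j(\omega+d_j)^{-i}$. Differentiation and Cauchy–Schwarz give
$$
\vartheta=\frac N{s_1^2}-\frac1{s_2}>0,\qquad\vartheta'=-\frac{2N}{s_1^3}+\frac{2s_3}{s_2^3},\qquad2\vartheta+D\vartheta'=\frac{2(s_1s_3-s_2^2)}{s_2^3}>0 .
$$
Also $\vartheta(0)>0$. As $D\to\infty$ we have $\omega\asymp1/D$, so the last expression is at least $cD^{-3}$, while $\vartheta'\ge-2D^{-3}$. These bounds are uniform on $\mathcal A$.

Hence, for large $\beta$, we have $2\vartheta+(D+Q/\beta)\vartheta'>0$ for all $D\ge0$. After rescaling, this is the monotonicity in (C). Since $\vartheta$ and $D\vartheta$ are bounded, also $b^\circ\le C\beta\le\beta^2$.

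Lemma 1 now bounds the total error by $O(\tau+\alpha_*/\bar\alpha+\beta^{-1}\log\beta)$. Choose $\tau$, then $\alpha_*$, then $\beta_0$. For fixed $\beta$, the quantity averaged in (3) is Lipschitz in $e$, so it concentrates around its mean. ∎

## Appendix B: Regular Systems

### A. Cascades

Let $K=\lceil\sqrt n\rceil$ and $m_k=k/(K+1)$ for $0\le k\le K+1$. For $a\in L^2[0,1]$, put $a_k=\sqrt K\int_{(k-1)/K}^{k/K}a$ and $h_k=\sum_{j\le k}a_j^2$. With independent standard Gaussian vectors $z_1,\dots,z_K$, define
$$
X_K=\log\sum_Se^{\varphi+\sum_ka_kz_k\cdot\sigma},\qquad X_{k-1}=\frac1{m_k}\log\mathbb E_{z_k}e^{m_kX_k},\qquad F_S(a)=\frac{X_0}n .
$$
The *tilted law* of $(z_1,\dots,z_K)$ and $s\in S$ has density
$$
\exp\Big(\varphi+\sum_ka_kz_k\cdot\sigma-\sum_{k=0}^K(m_{k+1}-m_k)X_k\Big)\tag{6}
$$
with respect to the product of Gaussian and counting measure.

We use the following facts about Ruelle cascades; see [17, Ch. 2] and [11, Sec. 2].

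- $nF_S(a)$ is the expected log partition function on $S\times\mathbb N^K$, with cascade weights of parameters $m_1,\dots,m_K$ and an independent $z_k$ at each vertex of depth $k$. The centered log partition function is a difference of logarithms of two $m_1$-stable variables. Its variance is therefore $O(K^2)$.
- Let $\langle\cdot\rangle$ be the Gibbs average, and let $k_{ll'}$ be the depth of the last common ancestor of replicas $l,l'$. Then $k_{12}$ is uniform on $\{0,\dots,K\}$. Given the tree of $p$ replicas, the next replica joins a given depth-$k$ cluster of $j\ge1$ of them with probability $(j-m_k)/p$.
- Given the tree, each replica follows the law (6), and branches are conditionally independent after they separate.

The function $F_S$ is convex, and $M(S)\le F_S(a)\le M(S)+\bar Q\|a\|^2/2$. By Gaussian interpolation, it is Lipschitz in $(h_k)$ for the norm $|h_K|+K^{-1}\sum_k|h_k|$. By Jensen's inequality, removing an independent part of the field lowers it. Subadditivity of fractional powers in the recursion gives
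$$
F_{S_1\cup\dots\cup S_L}\le\max_jF_{S_j}+(K+1)n^{-1}\log L.\tag{7}
$$

### B. A partition lemma

Call $S$ *$\rho$-regular* if $Q$ varies by at most $\rho$ on $S$ and
$$
F_S(a+v)+F_S(a-v)-2F_S(a)\le\bar Q\|v\|^2+\rho\qquad(\|a\|,\|v\|\le1/\rho).\tag{8}
$$

**Lemma 2.** *Every system $S$ has a partition into at most $L(\rho,\bar Q)$ pieces, each of which is $\rho$-regular or has $M\le M(S)-1/\rho$.*

**Proof.** Fix $a,v$. Under (6), put $W=\sum_kv_kz_k\cdot\sigma$ and $\psi(s)=\mathbb E[W|s]$. Each $X_k$ is convex, so given $s$ the law of $(z_k)$ is 1-strongly log-concave. The Brascamp–Lieb variance inequality, applied to its linear tilts, gives
$$\log\mathbb E e^{\pm(W-\psi)}\le n\bar Q\|v\|^2/2.$$
Since $m_k\le1$, Jensen's inequality at each level shows that adding a term $Y$ to the exponent in $X_K$ raises $X_0$ by at most $\log\mathbb Ee^Y$. Hence, with log-weights $\varphi\mp\psi$,
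$$
F_{S,\,\varphi\mp\psi}(a\pm v)\le F_S(a)+\bar Q\|v\|^2/2.\tag{9}
$$

Suppose (8) fails at $(a,v)$. The numbers $A_\pm=F_S(a\pm v)-F_S(a)-\bar Q\|v\|^2/2$ then have sum greater than $\rho$. Split $S$ into
$$S_+=\{\psi\le n(A_+-A_-)/2\}$$
and its complement $S_-$. By (9), $F_{S_\pm}(a\pm v)\le F_S(a\pm v)-\rho/2$.

Bounded monotone paths $(h_k)$ have a net, in the norm above, whose size does not depend on $K$. So, for each of the two pieces, a split lowers $F$ by $\rho/4$ at some point of a fixed finite net, and raises it nowhere.

First cut $S$ into shells of width $\rho$, and then split irregular pieces repeatedly. Since $0\le F-M\le2\bar Q/\rho^2$ on the net, after boundedly many generations every remaining irregular piece has lost $1/\rho$ in $M$. ∎

Choose $\rho_n\to0$ so slowly that $\rho_n\ge n^{-1/4}$ and $L(\rho_n,\bar Q)\le\sqrt n$. Put $\delta=\sqrt{\rho_n}$. Then $\rho_n$, $1/K$ and the error in (7) for $L\le L_n$ are all $o(\delta)$.

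If $S_n$ is $\rho_n$-regular, then along a subsequence $F_{S_n}-M(S_n)$ converges pointwise to a convex function $f$. By (8), $f-\bar Q\|\cdot\|^2/2$ is concave. Thus $f$ is continuously differentiable.

### C. Overlap concentration

Write $R_{ll'}=\sigma^l\cdot\sigma^{l'}/n$.

**Lemma 3.** *Let $T_n$ be systems such that $F_{T_n}-M(T_n)$ converges pointwise to a differentiable $f$. Let $a_n\to a$ in $L^2$, with $a$ continuous and positive. Suppose $\mathbb E\langle|R_{11}-Q|\rangle\to0$ at the field $a_n$. Then there is a nondecreasing $p:[0,1]\to[0,Q]$, determined by*
$$
Df(a)v=Qg(1)-\int gp,\qquad g(m)=\int_0^mav,\tag{10}
$$
*such that $\mathbb E\langle|R_{12}-p(m_{k_{12}})|\rangle\to0$.*

**Proof.** Under (6), let $\bar\sigma_k=\mathbb E[\sigma|z_1,\dots,z_k]$ and $A_k=\sigma\cdot\bar\sigma_k/n$. The numbers $p_k=\mathbb EA_k=\mathbb E\|\bar\sigma_k\|^2/n$ increase with $k$, and
$$\mathbb E(A_i-A_j)^2\le\bar Q|p_i-p_j|.\tag{11}$$
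Gaussian integration by parts and convergence of derivatives of convex functions give (10) for every limit $p$ of $(p_k)$. Since $a>0$, this determines $p$.

The normalized log partition function concentrates, and its limit is differentiable in the direction $v$. By the standard convexity argument [18], the conjugate observable $W/n$ therefore concentrates in $L^1(\mathbb E\langle\cdot\rangle)$. Integrate it by parts against a bounded function $\psi$ of two replicas. With $g_{ll'}=g(m_{k_{ll'}})$, this gives
$$
2\mathbb E\langle\psi g_{13}R_{13}\rangle=\mathbb E\langle\psi g_{12}R_{12}\rangle+\mathbb E\langle\psi\rangle\,\mathbb E\langle g_{12}R_{12}\rangle+o(1).\tag{12}
$$
By approximation, $g$ may be the indicator of an interval. Cut $[0,1]$ into intervals of length $\tau$. Write $I_{ll'}$ for the indicator of $m_{k_{ll'}}\in I$, and $A_I$ for the average of $A_k$ over $m_k\in I$.

For adjacent intervals $I<I'$, take $\psi=R_{12}I'_{12}$ and $g=\mathbf 1_I$. For $i<j$, the event $\{k_{13}=i,\ k_{12}=j\}$ has probability $\frac12(K+1)^{-2}$. Given this event, $R_{12}R_{13}$ has mean $\mathbb EA_iA_j$. Thus (12) says that $\operatorname{Cov}(A_I,A_{I'})\to0$. Consequently
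$$\operatorname{Var}A_I+\operatorname{Var}A_{I'}=\operatorname{Var}(A_I-A_{I'})+o(1).$$
By (11), the average of $\operatorname{Var}A_k$ over all $k$ is $O(\tau)+o(1)$.

Next take $\psi=R_{12}I_{12}$ and $g=\mathbf 1_I$. The joining rule gives $2\mathbb E\langle R_{12}^2I_{12}I_{13}\rangle=(1+\tau)\mathbb E\langle R_{12}^2I_{12}\rangle+o(1)$. Subtracting (12),
$$\mathbb E\langle(R_{12}-R_{13})^2I_{12}I_{13}\rangle\le\tau^2\bar Q^2+o(1).$$
All three replicas separate at depth $k$ with probability at least $m_k/(2(K+1))$. Given that event, $(R_{12}-R_{13})^2$ has mean $2\mathbb E[(R_{12}-A_k)^2|k_{12}=k]$. Summing over $I$ gives
$$\mathbb E\langle m_{k_{12}}(R_{12}-A_{k_{12}})^2\rangle\le\tau\bar Q^2+o(1).$$
Let $\tau\to0$ in the two estimates. ∎

## Appendix C: Saddle Points

### A. Finite-dimensional order parameters

The set $\mathcal W$ is compact in $W^{1,1}$. It is convex, because harmonic means of positive concave functions are concave. Moreover,
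$$\theta=\sqrt b\,w,\qquad m\theta^2=bw',\qquad\theta^2\Delta=bw-\varepsilon bw^2.$$
So the expression optimized in (4) is affine in $w$, apart from the term $\frac12Q\varepsilon\int bw^2$ in $U$. Therefore **$\mathcal G$ is convex in $w$**, and strongly convex in $L^2$ when $Q$ and $b$ are bounded below.

Call $w$ *smooth* if $m$ is smooth, $m(0)=0$, $m(1)=1$ and $m'>0$. These conditions read
$$w(1)=1/\varepsilon,\quad w'(0)=0,\quad w'(1)=1/\varepsilon^2,\quad w''>2w'^2/w.$$
They define a dense convex subset of $\mathcal W$.

Fix a small $\eta>0$, then $b_{\min}>0$, and then $\eta'>0$. Choose two polytopes.

- $\mathcal K$ consists of smooth $w$ and is $\eta'$-dense in $\mathcal W$.
- $\mathcal B$ consists of smooth functions with values in $[b_{\min},\bar b]$. It approximates uniformly, within $\eta'$, every function $b^\circ(\Delta(\cdot))$ with $w\in\mathcal W$, $Q\ge\eta$ and $\alpha\in\mathcal A$.

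We can also arrange that restricting $(b,w)$ to $\mathcal B\times\mathcal K$ changes every $V(S)$ by at most $\eta$, with $b_{\min}$ independent of $\eta'$. Indeed, (4) is Lipschitz in $w\in W^{1,1}$. Averaging $b$ over short intervals changes $\int_0^r\theta^2$, $\int bw$ and $\int rbw'$ by uniformly small amounts. It can only raise $\int\ell$, since $\ell$ is concave in $b$. The averaged functions can then be approximated in $L^1$ by finitely many smooth ones bounded below by $b_{\min}$.

From now on, $V$ and $V^L$ refer to $\mathcal B\times\mathcal K$. Then (5) holds up to $\eta$.

Let $\mathcal K^+$ be a small convex neighbourhood of $\mathcal K$ in its affine hull, still consisting of smooth $w$. On $\mathcal B\times\mathcal K^+$, define $a=a(b,w)$ by $a(m(r))=\theta(r)/\sqrt{m'(r)}$. It is positive and depends smoothly on $(b,w)$. The cascade recursion solves the Parisi equation for step functions $m$, so
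$$\mathcal G(S;b,w)=F_{S,\,\varphi+nU}(a(b,w))+O(1/K).\tag{13}$$

### B. Fixed point equations

Take $\rho_n$-regular systems with limits $f$, $Q\ge\eta$ and $\alpha\in\mathcal A$. Then $\mathcal G-M$ converges uniformly to
$$\mathcal G_\infty(b,w)=f(a(b,w))+U(Q).$$
Call $(b,w)$ a *saddle point* if $b$ maximizes $\min_{\mathcal K}\mathcal G_\infty$ over $\mathcal B$ and $w$ is the unique minimizer for this $b$. With $p$ from Lemma 3, put
$$\zeta(r)=p(m(r))/Q-r.$$
Let $\Delta^\circ(r)$ be the minimizer defining $\ell(b(r),Q)$. It is unique by (C), because the minimized function has derivative $(b^\circ(\chi)-b)/(\varepsilon+\chi)^2$.

**Lemma 4.** *As $\eta'\to0$, the following tend to zero, uniformly over all such limits and their saddle points:*
$$
\int\zeta^2\,\mathrm dm,\qquad\int|\Delta^\circ-\Delta|\,\mathrm dr,\qquad\int(m+\Delta)\,\big|\theta^2+Q\Lambda_\alpha'(Q\Delta)\big|\,\mathrm dr .
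$$

**Proof.** Constants in this proof do not depend on $\eta'$. Put $\bar\zeta(r)=\int_r^1\zeta\,\mathrm dm$, and denote first variations by dots. From (10),
$$\dot f=\frac12\int\Big[(\theta^2)^{\boldsymbol\cdot}\Big(Q-\int_r^1p(m)\,\mathrm dm\Big)+\theta^2p(m)\,\dot m\Big]\mathrm dr.$$
Using $rm+\Delta=1-\int_r^1s\,\mathrm dm(s)$ and $b\dot w=-\theta^2\dot\Delta$, we obtain
$$
\dot{\mathcal G}_\infty=\frac Q2\int\big[\theta^2\zeta\,\dot m-\bar\zeta\,(\theta^2)^{\boldsymbol\cdot}+\dot\ell-w\dot b\big]\mathrm dr.\tag{14}
$$

*Variation of $w$.* The right side of (14) is at most $C\|\dot w\|_{W^{1,1}}$ in absolute value. It is nonnegative in directions towards $\mathcal K$, so it is at least $-C\eta'$ in directions towards $\mathcal W$.

Let $\tilde m$ be any distribution function on $[0,1]$. Use the point of $\mathcal W$ given by $m+\sqrt{\eta'}(\tilde m-m)$ and expand to first order. This yields
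$$
\int(\tilde m-m)\,\Upsilon\,\mathrm dr\ge-C\sqrt{\eta'},\qquad\Upsilon(r)=\tfrac12\theta^2\zeta(r)+\int_0^rbw^3\bar\zeta .
$$
Let $\mathrm d\tilde m$ be the image of $\mathrm dm$ under $r\mapsto r+\tau\zeta(r)$, with $0<\tau\le\frac12$. The left side becomes $-\int\mathrm dm(r)\int_r^{r+\tau\zeta(r)}\Upsilon$.

Since $r+\zeta(r)$ is nondecreasing, on the inner interval $\zeta$ keeps its sign and at least half its size. The second term of $\Upsilon$ is Lipschitz, and its integral against $\zeta\,\mathrm dm$ is $\int bw^3\bar\zeta^2\ge0$. Hence
$$(c\tau-C\tau^2)\int\zeta^2\,\mathrm dm\le C\sqrt{\eta'}.$$
A small fixed $\tau$ proves the first claim.

*Variation of $b$.* By Danskin's theorem, (14) is nonpositive in directions towards $\mathcal B$ at fixed $w$. Move towards an approximation of $b^\circ(\Delta)$. Use the concavity of $\ell$, the identity $\ell(b^\circ(\Delta),Q)=b^\circ(\Delta)w-\Lambda_\alpha(Q\Delta)$, and $\sup|\bar\zeta|\to0$. They give
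$$
0\le\int\big[bw-\Lambda_\alpha(Q\Delta)-\ell(b,Q)\big]\mathrm dr=\int\mathrm dr\int_{\Delta^\circ}^{\Delta}\frac{b^\circ(\chi)-b}{(\varepsilon+\chi)^2}\,\mathrm d\chi\longrightarrow0 .
$$
The derivative of $b^\circ$ is bounded below. So $\Delta^\circ-\Delta\to0$ in measure, and $b-b^\circ(\Delta)\to0$ in measure on $\{\tau\le\Delta\le1-\tau\}$ for every $\tau>0$. The integral of $m+\Delta$ over the complement is $O(\tau)$. ∎

## Appendix D: Removing the Eigenvectors

### A. The effect of one block

Let the vectors $\sigma$ lie in a space of dimension $Nn$, with spectral weights $\alpha$. Let $d$ be the largest atom present. Let $P$ be a uniform projector of rank $\delta'n$, where $\delta/2\le\delta'\le\delta$, and put $\Pi=I-P$.

Define a new system $S'$ as follows. Keep the elements with $\|P\sigma\|^2\le C_0\delta n$, and give them
$$\sigma'=\Pi\sigma,\qquad\varphi'=\varphi-\tfrac d2\|P\sigma\|^2 .$$
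Here $C_0$ is a large constant, independent of $\eta'$. The functionals of $S'$ and of its subsets are evaluated after lowering the weight $\alpha_d$ of $d$ by $\delta'$. We assume that the old and new weights lie in $\mathcal A$.

For $t\in[0,1]$ and $\kappa\in[0,2d_{\max}]$, let $F_t$ be the cascade free energy of all of $S$, with vectors $\Pi\sigma+\sqrt{1-t}\,P\sigma$ and log-weights $\varphi-\frac12t\kappa\|P\sigma\|^2$. Then
$$F_t\le F_S,\qquad\mathbb E_PF_t\ge F_S-C_1t\delta .\tag{15}$$
The second bound is Jensen's inequality under the Gibbs measure at $t=0$, with $\mathbb EP=(\delta'/N)I$. The constant $C_1$ depends on the field only through $\|a\|$.

The function $F_t$ is Lipschitz in $P$. By concentration on the Grassmannian [21] and a net argument, there is an event $\Omega_n$ of probability at least $1-e^{-c\sqrt n}$ on which $|F_t-\mathbb E_PF_t|\le n^{-1/4}$ for all $t$, $\kappa$ and $a=a(b,w)$.

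**Lemma 5.** *Let $\eta'$ be small enough. Take $\rho_n$-regular systems $S=S_n$ and a saddle point $(b,w)$ as in Appendix C. There is $\Gamma$ with $|\Gamma|\le\eta$ such that, on $\Omega_n$,*
$$\mathcal G(S';b_n,w_n)=\mathcal G(S;b_n,w_n)+\delta'\Gamma+o(\delta)$$
*for every sequence $(b_n,w_n)\to(b,w)$ in $\mathcal B\times\mathcal K^+$.*

**Proof.** Write $\approx$ for equality up to an error that vanishes uniformly as $\eta'\to0$. Put $D=Q\Delta(r)$ and $\Lambda=\Lambda_\alpha$.

*Step 1: linearization.* On $S'$, the change in $U$ is
$$-\partial_QU\,\|P\sigma\|^2/n+\delta'\Gamma_1+o(\delta),\qquad\Gamma_1=-\partial_{\alpha_d}U.$$
By the envelope theorem and Lemma 4,
$$
\Gamma_1\approx\frac Q2\int\partial_{\alpha_d}\Lambda(D)\,\mathrm dr,\qquad
2\partial_QU\approx-\int\frac{\mathrm d}{\mathrm dr}\big[r\Lambda(D)\big]\mathrm dr=-\Lambda(0).\tag{16}
$$
Take $\kappa=d+2\partial_QU\approx d-\Lambda(0)$. Since $\Lambda(0)\le(1-\bar\alpha)d$, we have $\kappa\ge\bar\alpha d_1/2$.

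At time $t$, the elements with $\|P\sigma\|^2>C_0\delta n$ have free energy at most $F_S-t\kappa C_0\delta/2$. For large $C_0$, they are negligible by (15) and (7). By (13),
$$\mathcal G(S';b_n,w_n)-\mathcal G(S;b_n,w_n)=\delta'\Gamma_1+\mathbb E_PF_1-F_0+o(\delta).\tag{17}$$

Fix $t_0>0$. For $t\ge t_0$, the variance bound $O(K^2)$ shows that these elements have expected Gibbs mass $O(1/(n\delta^2))=o(\delta)$. Put
$$\mathsf X_{ll'}=\frac{\sigma^l\cdot P\sigma^{l'}}{\delta'n},\qquad\mathsf Y_{ll'}=\frac{\sigma^l\cdot\Pi\sigma^{l'}}{(N-\delta')n}.$$
Then $|\mathsf X_{ll'}|\le2C_0$, up to an error that is $o(1)$ in $L^1$.

By (15), applied at each field, the system at time $t$ has the same limit $f$, in probability over $P$. Lemma 3 therefore shows that $\mathsf Y_{12}-p(m_{k_{12}})/N\to0$ and $\mathsf Y_{11}\to Q/N$ in $L^1$.

*Step 2: a rotation identity.* For an expression involving $j$ replicas, write
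$$\textstyle\sum_l^*\psi(l)=\sum_{l\le j}\psi(l)-j\,\psi(j+1).$$
In a repeated sum, any replica introduced by the outer sum counts as present. Put $T_{ll'}=h_{k_{ll'}}+\kappa\mathbf 1\{l=l'\}$.

Gaussian differentiation shows that the gradient in $P$ of $\mathbb E\langle\psi\rangle$, at fixed $P$ and for $\psi$ not depending on $P$, is
$$-\tfrac t2\,\mathbb E\big\langle\psi\textstyle\sum_l^*\sum_{l'}^*T_{ll'}\,\sigma^l(\sigma^{l'})^{\mathsf T}\big\rangle.$$
Next, integrate by parts along the rotations that mix the ranges of $P$ and $\Pi$. For a symmetric matrix $G$ and a smooth function $\Psi(P)$, this gives
$$
\mathbb E\big[\Psi\,\{(N-\delta')n\operatorname{tr}GP-\delta'n\operatorname{tr}G\Pi\}\big]=2\,\mathbb E\operatorname{tr}(PG\Pi\nabla\Psi).
$$
Take for $G$ the symmetric part of $\sigma^1(\sigma^2)^{\mathsf T}$, take for $\Psi$ the averaged Gibbs weight of this pair at a given depth, and sum. For every function $g$ of $k_{12}$,
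$$
\mathbb E\langle g\,(\mathsf X_{12}-\mathsf Y_{12})\rangle=-t\,\mathbb E\Big\langle g\sum\nolimits_l^*\sum\nolimits_{l'}^*\mathsf Y_{1l}T_{ll'}\mathsf X_{l'2}\Big\rangle.\tag{18}
$$
The same identity holds for one replica, with the index 2 replaced by 1.

*Step 3: solving the identity.* Let $E_k(l,l')=\mathbf 1\{k_{ll'}\ge k\}$ for $k\le K$, and $E_{K+1}(l,l')=\mathbf 1\{l=l'\}$. By the joining rule, $\sum_l^*E_k(j,l)$ has conditional mean $m_k$ given the tree. Hence, inside expectations, $\sum^*$ acts on arrays as the commutative associative product
$$E_k\circ E_j=m_jE_k\qquad(k\le j).$$
On the span of $E_1,\dots,E_{K+1}$, this product is diagonalized by $\hat A_k=\sum_{j\ge k}m_jA^{(j)}$, where $A=\sum_jA^{(j)}E_j$.

Let $q$ be the array equal to $Q\,m^{-1}(k/K)/N$ at depth $k$ and to $Q/N$ on the diagonal. Replacing $\mathsf Y$ by $q$ in (18) costs at most
$$C\|g\|_\infty\Big(\int|\zeta|\,\mathrm dm+o(1)\Big).$$
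The identity is then linear in $\mathsf X$. The conditional mean $\bar{\mathsf X}$ of an entry of $\mathsf X$, given the tree, depends only on the depth of that pair and on whether the indices coincide. So (18) states, in weak form and with the above error, that
$$\bar{\mathsf X}+t\,q\circ T\circ\bar{\mathsf X}=q .$$

Test this against $T\circ(E_{K+1}+t\,q\circ T)^{-1}$. The inverse exists because $\hat q,\hat T\ge0$. The coefficients of this test array are at most $C(q^{(k)}+T^{(k)})$ in absolute value, so the array is bounded uniformly in $K$.

Let $\phi_t(q,T)=qT/(1+tqT)$, and set $\hat q_{K+2}=\hat T_{K+2}=0$. Then
$$
-\frac2{\delta'}\frac{\mathrm d}{\mathrm dt}\mathbb E_PF_t=(T\circ\bar{\mathsf X})_{11}\approx\sum_{k=1}^{K+1}\frac{\phi_t(\hat q_k,\hat T_k)-\phi_t(\hat q_{k+1},\hat T_{k+1})}{m_k}+o(1).\tag{19}
$$

We also need an exact limit in (19), the same for every sequence $(b_n,w_n)$. To get it, repeat the argument with the array $\tilde q$ equal to $p(m_k)/N$ at depths $k\ge1$, to zero at depth 0, and to $Q/N$ on the diagonal. The replacement error is now $o(1)$.

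The resolvent identity shows that the sum in (19) is Lipschitz in each of its two bounded monotone arrays, for the norm $|A_{11}|+\mathbb E|A_{12}|$. The arrays converge in this norm, viewed as step functions on $[0,1]$ with a separate diagonal value. So the left side of (19) has a limit depending only on $t$, $p$ and the limiting parameters.

Integrate over $t$, using (15) on $[0,t_0]$ and then letting $t_0\to0$. We find that $(\mathbb E_PF_1-F_0)/\delta'$ converges to a number $\Gamma_2$ that does not depend on the sequence.

*Step 4: cancellation.* In (19), $\hat q$ tends to $D/N$, and $\hat T$ tends to $\kappa+\int_r^1m\theta^2\approx d-\Lambda(D)$. Also $\int\phi_t\,\mathrm dt=\log(1+qT)$. By Lemma 4,
$$
\Gamma_2\approx-\frac Q2\int\frac{\hat T+\theta^2\Delta}{N+D\hat T}\,\mathrm dr\approx-\frac Q2\int\frac{d-\Lambda-D\Lambda'}{N+D(d-\Lambda)}\,\mathrm dr .
$$
Since $\Lambda=N/D-\omega$, the last integrand is $1/D+\omega'(D)/(\omega+d)$. Differentiating $\sum_j\alpha_j/(\omega+d_j)=D$ shows that this equals $\partial_{\alpha_d}\Lambda(D)$.

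By (16), $\Gamma=\Gamma_1+\Gamma_2\approx0$. Together with (17), this proves the lemma. ∎

### B. Conservation of the variational value

**Lemma 6.** *For large $n$, every $\rho_n$-regular system $S$ with $Q\ge\eta$ satisfies*

1. $V^{L_n}(S)\ge V(S)-\eta\delta$;
2. $V(S')\le V(S)+2\eta\delta$ *on $\Omega_n$;*
3. $V^{L_n}(S')\ge V(S)-2\eta\delta$ *on $\Omega_n$.*

**Proof.** If a claim fails infinitely often, pass to a subsequence along which $F_S-M(S)$, $Q$, $\alpha$, $d$ and the optimizers below converge.

*Claim 2.* Let $b_n$ be optimal for $V(S')$, and let $w_n$ minimize $\mathcal G(S;b_n,\cdot)$. We may assume $V(S')\ge V(S)$. Since $\mathcal G(S';\cdot)\le\mathcal G(S;\cdot)+C\delta$, the point $b_n$ is $C\delta$-optimal for $V(S)$. So $(b_n,w_n)$ tends to a saddle point. Lemma 5 gives
$$V(S')\le\mathcal G(S';b_n,w_n)\le V(S)+\eta\delta+o(\delta).$$

*Claim 3.* Let $(b_n,w_n)$ be optimal for $V(S)$, and write $G(w)=\mathcal G(S;b_n,w)$. Take any partition of $S'$ into at most $L_n$ pieces. Let $T$ be a piece with the largest $\mathcal G(T;b_n,w_n)$, and put $\tilde G(w)=\mathcal G(T;b_n,w)-\delta'\Gamma$. By (7) and Lemma 5,
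$$\tilde G(w_n)=G(w_n)+o(\delta),\qquad\tilde G\le G+o(\delta)\quad\text{on }\{\|w-w_n\|\le\delta^{1/3}\}.$$

Let $w_n+v\in\mathcal K$ with $\|v\|\le\delta^{1/3}$, and let $0<\tau\le1$. Regularity (8), the smoothness of $a(b,\cdot)$ and the minimality of $w_n$ give
$$
G(w_n-\tau v)\le2G(w_n)-G(w_n+\tau v)+C\tau^2\|v\|^2+o(\delta)\le G(w_n)+C\tau^2\|v\|^2+o(\delta).
$$
The function $\tilde G$ is strongly convex, even if $T$ is not regular. Therefore
$$
\tilde G(w_n+v)\ge\tilde G(w_n)+\frac{\tilde G(w_n)-\tilde G(w_n-\tau v)}\tau+c\|v\|^2\ge G(w_n)+(c-C\tau)\|v\|^2-o(\delta).
$$
Fix $\tau\le c/2C$. When $\|v\|=\delta^{1/3}$, the right side exceeds $\tilde G(w_n)$. By convexity, $\tilde G\ge G(w_n)-o(\delta)$ on all of $\mathcal K$. Hence $V(T)\ge V(S)-\eta\delta-o(\delta)$.

*Claim 1.* Repeat the proof of Claim 3 with $S$ in place of $S'$ and with $\Gamma=0$. ∎

Now let $S$ be any system with $Q\ge\eta$. Partition it by Lemma 2, and let $V_*$ be the largest value of $V$ on a regular piece. By (5), the pieces of small mass have values far below $V_*$, both before and after the step. Put $L'=\lfloor\sqrt n\rfloor$.

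Lemma 6 shows that $V^{L'}(S)$ and $V^{L_n}(S)$ lie in $[V_*-\eta\delta,V_*]$. It also shows that $V^{L'}(S')$ and $V^{L_n}(S')$ lie within $2\eta\delta$ of $V_*$. Hence, with probability at least $1-\sqrt n\,e^{-c\sqrt n}$,
$$
V^{L'}(S)-3\eta\delta\le V^{L_n}(S')\le V^{L_n}(S)+3\eta\delta.\tag{20}
$$

### C. Proof of Lemma 1

Split each nonzero eigenspace of $J$, uniformly at random, into orthogonal blocks of dimension between $\delta n/2$ and $\delta n$. Reveal the blocks in decreasing order of eigenvalue. Given the earlier blocks, each is uniform in the remaining space.

Start from $S^{(0)}=S$. At stage $i$, retire the subset $Z_i\subset S^{(i)}$ on which $Q<\eta$, and set $S^{(i+1)}=(S^{(i)}\setminus Z_i)'$. Stop when at most $2\alpha_*n$ nonzero eigenvalues remain, and retire everything that is left. There are at most $2/\delta$ stages. Put
$$M_*=\max_iM(Z_i),\qquad\eta_*=\bar Qd_{\max}\alpha_*/\bar\alpha.$$

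With high probability, (20) holds at every stage. By monotonicity and $L'+1\le L_n$,
$$
V^{L_n}(S^{(i+1)})-3\eta\delta\le V^{L_n}(S^{(i)})\le\max\big\{V(Z_i),\ V^{L_n}(S^{(i+1)})+3\eta\delta\big\}.
$$
Iterate these inequalities and apply (5) to the retired sets. At the last stage, $\frac12\bar Q\Lambda_\alpha(0)\le\eta_*$. We obtain
$$M_*-\eta_*-C\eta\le V^{L_n}(S)\le M_*+C\eta.\tag{21}$$

The normalized log partition function satisfies the same bounds.

For the upper bound, note that given $J$, a Gibbs sample is independent of the splitting into blocks. If $C_0\ge2\bar Q/\bar\alpha$, it satisfies all the constraints $\|P\sigma\|^2\le C_0\delta n$ with high probability. So the discarded elements carry $o(1)$ of the partition function. Every other element is retired at some stage, and its remaining energy is nonnegative.

For the lower bound, an element retired with $Q<\eta$ has remaining energy at most $\frac12d_{\max}\eta n$. For the last retired set, apply Jensen's inequality to its normalized weights. Given the revealed blocks, the weighted average of the remaining energy, divided by $n$, has mean at most $\eta_*$ and variance $O(1/n)$.

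Both quantities thus lie in the interval in (21). The constant $C$ there does not depend on $\eta$, and restoring the full classes of $(b,w)$ costs at most $\eta$. ∎

## Appendix E: Proof of Proposition 3

Absorb $\tau\mathsf d$ into $u$. It suffices to show that, for every $\eta>0$, $\mathsf E_n$ is within $O(\eta)$ of a constant with high probability.

Cut the coordinates into long blocks of fixed length, and drop the terms of $u$ that cross a boundary. Cut the set of block values into small cells. For each cell and each source block, keep one value that nearly minimizes the block utility in that cell. This makes the block alphabet finite and changes $\mathsf E_n$ by at most $\eta$.

Fix a large $\beta$. Write $e=g/\|g\|$ with $g$ standard Gaussian, and quantize the entries of $g$ finely to a finite alphabet, giving $\hat g$. Replace $e$ by $\hat g/\sqrt n$ in Definition 2. By the Lipschitz bounds in Step 3 of Appendix A, this changes every $\mathcal P$ by at most $\eta$. We enlarge $\bar Q$ to accommodate the new vectors.

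Partition $\mathcal X$ by the joint type of the blocks of $(v,x,\hat g)$. There are polynomially many classes, so take $L_n=\lfloor\exp(n^{1/4})\rfloor$. On each class, $\tilde u$ and $\|\sigma\|$ are constant. The block permutations that fix $(x,\hat g)$ act on the class transitively and orthogonally.

The function $\psi$ in (9) is therefore constant on a class. Adding the two inequalities (9) shows that each class is regular. Apply Claim 1 of Lemma 6, or (5) when $Q<\eta$, with the rounding and rescaling of Appendix A. No partition can then improve on the partition by types by more than $O(\eta)$. By Proposition 1, with high probability,
$$\mathsf E_n=-\max_{\text{type classes }\mathcal S}\ \sup_b\ \inf_w\ \mathcal P(\mathcal S;b,w)+O(\eta).$$

It remains to show that this maximum converges. The product of two classes of the same type lies in the class of that type at the combined length. So $n\mathcal P$ is superadditive.

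Classes whose types are within $\epsilon$ in total variation have, after a block permutation, sets of vectors $\sigma$ within Hausdorff distance $O(\sqrt{\epsilon n})$. So $\mathcal P$ is continuous in the type, uniformly in $n$. Fekete's lemma now gives convergence of $\mathcal P$ along every convergent sequence of types.

This convergence is uniform in $(b,w)$, because the field term is Lipschitz in a bounded monotone variance path. Finally, the block type of $(x,\hat g)$ converges by the ergodic theorem, and hence so does the set of admissible joint types. The maximum therefore converges to a constant.

The statement on the distortion follows from concavity in $\tau$, as in Proposition 2. ∎
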